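\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PM}{\mathcal{PM}}

\title{A Short Proof of the Asymptotic Optimality of a Percentile Mechanism
for One Facility with Insufficient Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Facility Location Problem with Scarce Resources (FLPSR) with one
facility, which accommodates only a fixed fraction of $n$ agents drawn
independently from a known distribution on $[0,1]$. Auricchio and Zhang showed
that, for distributions with a continuous density, a suitable percentile
mechanism attains the optimal expected Social Welfare as $n\to\infty$. Their
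argument uses the regularity of an implicitly defined radius function, Optimal
Transport, and Bahadur's representation of sample quantiles. We give a short proof
that needs none of these tools. The accommodated agents form a block of
consecutive ranks, and a block is best served from its median, so we never need to
know whether the position of the facility converges. The proof covers every
distribution on $[0,1]$ without atoms, and it bounds the expected loss of welfare
per agent by $1/\sqrt n+3/n$. With the percentile chosen through an explicit
formula, the same bound holds for distributions with atoms.
\end{abstract}

\section{Introduction}

In facility location, a planner collects the positions of self-interested agents
and chooses where to open a facility. The planner's rule is \emph{truthful} if no
agent gains by reporting a false position. In the Facility Location Problem with
Scarce Resources (FLPSR), the facility has room for only a fraction $q$ of the
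agents, and the closest ones get in \cite{aziz}. Opening the facility where it
maximizes the Social Welfare (SW) is in general not truthful. Opening it at a
fixed percentile of the reports is truthful, but may lose welfare.

The main theorem of Auricchio and Zhang \cite[Theorem~4]{AZ} says that, for one
facility, this loss vanishes in the limit when the agents are sampled from a
known distribution $\mu$. One finds a position $\bar y$ that is best for the
population $\mu$ and uses the percentile $F_\mu(\bar y)$, where $F_\mu$ is the
cumulative distribution function (c.d.f.). Their proof follows the position of the
facility and shows that it tends to $\bar y$. This needs a further condition on
$\mu$, such as a density that is positive almost everywhere. The next example
suggests that the position is not the right quantity to follow.

\medskip\noindent\textbf{Motivating example.}
Four villages of width $0.1$ are centred at $0.05$, $0.4$, $0.6$, and $0.95$. Each
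holds a quarter of the population, and their densities are translates of one
continuous bump. Let $q=\frac12$. The best choice is to serve the two central
villages, and the median mechanism is asymptotically optimal (see
Section~\ref{sec:computing}). Yet its output does not converge in probability: it
lies in $[0,0.45]$ or in $[0.55,1]$, each with probability tending to $\frac12$.
What remains stable is the set of \emph{ranks} worth serving, namely the middle
half. On every sample, the mechanism opens the facility at the median of those
ranks, up to rounding.

\paragraph{Our Contribution}
We turn this observation into a proof of the full one facility theorem. We
maximize the welfare jointly over a position and a block of consecutive ranks.
Maximizing over the block gives the SW of a position (Lemma~\ref{lem:block}).
Maximizing over the position gives the median of the block, which is the output of
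a percentile mechanism. One identity (Lemma~\ref{lem:identity}) yields this last
fact, the existence of an optimum, and the comparison between a sample and the
population. The only probabilistic input is the variance of a binomial random
variable.

The proof in \cite{AZ} has four ingredients:
\begin{enumerate*}[label=(\roman*)]
\item the regularity of the radius function, from the inverse function theorem;
\item a representation of the SW as a partial transport cost, with a triangle
inequality for that cost;
\item the convergence of empirical measures in the Wasserstein distance
\cite{BL}; and
\item the convergence of sample quantiles, from Bahadur's representation.
\end{enumerate*}
Our two lemmas replace (i) and (ii), a one-line estimate replaces (iii), and (iv)
is not needed in any form. The conclusion is also stronger.
Theorem~\ref{thm:main} assumes only that $\mu$ has no atoms, and it holds with an
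explicit error for every $n$. Sections~\ref{sec:computing} and~\ref{sec:dropping}
record what the same argument gives for distributions with atoms and for agents
that are not i.i.d. We do not address the results of \cite{AZ} on two facilities.
The proofs are in the Appendix and rely on no result of \cite{AZ}.

\paragraph{Related Work}
Approximate mechanism design for facility location goes back to Procaccia and
Tennenholtz \cite{PT}, and percentile mechanisms are due to Sui, Boutilier, and
Sandholm \cite{sui}. Aziz et al.\ \cite{aziz} introduced the model with scarce
capacity, which Auricchio, Clough, and Zhang \cite{ACZ} extended to several
facilities. The closest work to ours is \cite{AZ}; our numbering and comments
refer to its arXiv version of December 2024. For uncapacitated facilities,
Auricchio and Zhang \cite{AZk} obtain a rate of order $n^{-1/2}$ under regularity
assumptions on the density, again through Bahadur's representation. Comparing the
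sample optimum with the population optimum through the Wasserstein distance is
their idea \cite[Lemma~1]{AZk}, and our upper bound on the optimal SW is of the
same kind.

Two further ingredients are borrowed. First, maximizing the SW with one facility
amounts to computing the \emph{least trimmed absolute deviations} estimator of
robust statistics. It is known that this estimator is the median of a block of
consecutive order statistics; see Tableman \cite{tableman} and the account in
\cite[Section~2]{zioutas}. Second, bounding the expected $L^1$ error of the
empirical c.d.f.\ by integrating its standard deviation is standard \cite{BL}. Our
contribution is to fix the block in advance from $\mu$ and to use its median
property on each sample, in place of a limit theorem for the output of the
mechanism.

\section{Preliminaries}

\paragraph{The FLP with Scarce Resources.}
An instance is a vector $\vec x\in[0,1]^n$ of positions, which we index so that
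$x_1\le\dots\le x_n$. A facility of capacity $q$ opened at $y\in[0,1]$
accommodates a set $S$ of $k=\lfloor qn\rfloor$ agents closest to $y$. An agent
$i\in S$ has utility $1-|x_i-y|$, and the others have utility $0$. As in the proofs
of \cite{AZ}, we measure the SW per agent:
\[
SW(\vec x,y)=\frac1n\sum_{i\in S}\bigl(1-|x_i-y|\bigr),
\qquad SW_{opt}(\vec x)=\max_{y\in[0,1]}SW(\vec x,y).
\]
These values do not depend on how ties are broken.

\paragraph{Bayesian Mechanism Design.}
For $p\in[0,1]$, the percentile mechanism $\PM_p$ opens the facility at $x_j$,
where $j=\lfloor p(n-1)\rfloor+1$. It is truthful \cite{aziz,ACZ}, and we write
$SW_p(\vec x)=SW(\vec x,x_j)$. Given a random instance $\vec X$ for each $n$, we
call $\PM_p$ \emph{optimal} if its Bayesian approximation ratio
$\EE[SW_{opt}(\vec X)]/\EE[SW_p(\vec X)]$ tends to $1$ as $n\to\infty$. The
benchmark $SW_{opt}$ bounds the SW of every mechanism, truthful or not.

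\paragraph{Quantiles.}
For a probability measure $\nu$ on $[0,1]$ and $t\in(0,1]$, let
$Q_\nu(t)=\min\{u:F_\nu(u)\ge t\}$. We think of $t$ as a rank and of $Q_\nu(t)$ as
the position of the agent with that rank. By definition,
\begin{equation}\label{eq:inverse}
Q_\nu(t)\le u\iff t\le F_\nu(u),
\end{equation}
so $Q_\nu$ is non-decreasing and maps the Lebesgue measure on $(0,1]$ to $\nu$. A
subscript $\vec x$ stands for the empirical measure $\frac1n\sum_i\delta_{x_i}$.
Thus $Q_{\vec x}=x_i$ on $(\frac{i-1}n,\frac in]$.

\paragraph{Basic Assumptions.}
We take $q\in(0,1]$, since for $q=0$ every position has null SW. Unless stated
otherwise, the agents are i.i.d.\ according to a probability measure $\mu$ on
$[0,1]$ without atoms. This includes all the distributions considered in
\cite{AZ}.

\section{The One Facility Case}

For $y\in[0,1]$, the continuity of $F_\mu$ provides an interval $B_y=[y-R,y+R]$
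with $\mu(B_y)=q$. Any two such intervals differ by a $\mu$-null set. The position
$\bar y$ of \cite{AZ} is a solution to
\begin{equation}\label{eq:problem}
\min_{y\in[0,1]}\W(y),\qquad\text{where}\quad \W(y)=\int_{B_y}|x-y|\,d\mu(x).
\end{equation}

\subsection{Characterizing the optimal mechanism}

Set $h=\frac q2$ and $P=[h,1-h]$. For a probability measure $\nu$ on $[0,1]$,
$p\in P$, and $y\in[0,1]$, we define the \emph{block welfare}
\[
U_\nu(p,y)=\int_{p-h}^{p+h}\bigl(1-|Q_\nu(t)-y|\bigr)\,dt .
\]
This is the welfare obtained when a facility at $y$ serves the ranks in
$[p-h,p+h]$, whether or not they are the closest ones. For a fixed position, the
best block gives back the SW.

\begin{lemma}\label{lem:block}
For every $y\in[0,1]$ and every instance $\vec x$,
\[
\max_{p\in P}U_\mu(p,y)=q-\W(y)
\qquad\text{and}\qquad
0\le\max_{p\in P}U_{\vec x}(p,y)-SW(\vec x,y)\le\frac1n .
\]
\end{lemma}

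For a fixed block, the welfare has a closed form. Let
$T(s)=\max\{-h,\min\{s,h\}\}$. This function is $1$-Lipschitz, and $T(s)$ has the
sign of $s$.

\begin{lemma}\label{lem:identity}
For every probability measure $\nu$ on $[0,1]$, $p\in P$, and $y\in[0,1]$,
\begin{equation}\label{eq:identity}
U_\nu(p,y)=h-\int_0^yT\bigl(F_\nu(u)-p\bigr)\,du+\int_y^1T\bigl(F_\nu(u)-p\bigr)\,du .
\end{equation}
\end{lemma}

By \eqref{eq:identity}, moving the facility to the right helps the block while
$F_\nu(y)<p$ and hurts it once $F_\nu(y)>p$. For an empirical measure, the turning
point is the output of $\PM_p$, up to rounding. This leads to the main theorem.

\begin{theorem}\label{thm:main}
Let $q\in(0,1]$ and let the agents be i.i.d.\ according to a probability measure
$\mu$ on $[0,1]$ without atoms. Then problem \eqref{eq:problem} has a solution. If
$\bar y$ is any solution, $p=F_\mu(\bar y)$, and $V=q-\W(\bar y)$, then for every
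$n\ge1$
\begin{equation}\label{eq:main}
V-\frac1{2\sqrt n}-\frac3n\;\le\;\EE[SW_p(\vec X)]\;\le\;\EE[SW_{opt}(\vec X)]
\;\le\;V+\frac1{2\sqrt n},
\end{equation}
and $\PM_p$ is optimal. Moreover, $\EE[SW(\vec X,y)]\to q-\W(y)$ for every
$y\in[0,1]$.
\end{theorem}

The last claim is the limit formula of \cite[Theorem~3]{AZ}. There $\W(y)$ is
written as the transport cost $W_1(\mu,q\delta_y)$, the least value of
$\int|x-y|\,d\sigma$ over the measures $0\le\sigma\le\mu$ of mass $q$. The two
agree: $|x-y|-R\le0$ exactly on $B_y$, so the restriction of $\mu$ to $B_y$
minimizes $\int(|x-y|-R)\,d\sigma$.

\subsection{Computing the Optimal Mechanism}\label{sec:computing}

Maximizing over the position first eliminates $B_y$ and leaves an explicit
function of the percentile. In this form, $\mu$ may have atoms.

\begin{corollary}\label{cor:atoms}
Let the agents be i.i.d.\ according to any probability measure $\mu$ on $[0,1]$.
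The function
\[
C(p)=\int_{p-h}^{p}\bigl(Q_\mu(t+h)-Q_\mu(t)\bigr)\,dt
\]
attains its minimum on $P$. For every minimizer $p$, the bounds \eqref{eq:main}
hold with $V=q-C(p)$, and $\PM_p$ is optimal.
\end{corollary}

If $\mu$ has a non-increasing density, then $Q_\mu$ is convex. Hence $C$ is
non-decreasing and $p=\frac q2$ is optimal, as in \cite[Theorem~6]{AZ}. In the
motivating example $h=\frac14$, and $Q_\mu(t+h)-Q_\mu(t)$ equals $0.35$, $0.2$, and
$0.35$ on the first three quarters of $(0,1]$. Hence
$C(p)=0.05+0.15\,|p-\frac12|$, and the median mechanism is optimal, with limit SW
equal to $0.45$.

\subsection{Dropping the i.d. Assumption}\label{sec:dropping}

The proof of Theorem~\ref{thm:main} is deterministic until its last step, so the
joint law of the agents matters only through the empirical c.d.f.

\begin{corollary}\label{cor:dependent}
Let $\mu$ and $p$ be as in Theorem~\ref{thm:main} or Corollary~\ref{cor:atoms}.
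Suppose that the agents have any joint law such that $F_{\vec X}(u)\to F_\mu(u)$
in probability for almost every $u\in[0,1]$. Then $\PM_p$ is optimal. This holds,
in particular, for independent agents with laws $\mu_i$ such that
$\frac1n\sum_{i\le n}\mu_i\to\mu$ weakly.
\end{corollary}

\section{Conclusions and Future Works}

For one facility on $[0,1]$, the asymptotic optimality of a percentile mechanism
comes from exchanging two maximizations, one over positions and one over blocks of
ranks. This removes the need to study the radius function or the limit of the
facility's position, and it gives an error bound that depends on neither $\mu$ nor
$q$. With several facilities, the SW can depend on the equilibrium that the agents
play \cite{ACZ}. We leave open how far the block argument extends to that setting.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $g_\nu(t)=1-|Q_\nu(t)-y|\in[0,1]$. If the values of $g_\nu$ on an interval
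$J\subseteq(0,1]$ are at least its values outside $J$, then $J$ maximizes
$\int_Jg_\nu$ among the intervals of its length.

For $\mu$, take $J=\{t:Q_\mu(t)\in B_y\}$. It is an interval of length
$\mu(B_y)=q$, and $\int_Jg_\mu=q-\W(y)$. This proves the first claim.

For $\vec x$, the $k$ closest agents can be taken to be consecutive, since we can
discard a farthest agent $n-k$ times, always from one of the two ends. Their ranks
form an interval $J$ with $\int_Jg_{\vec x}=SW(\vec x,y)$. Thus $SW(\vec x,y)$ is
the largest integral of $g_{\vec x}$ over an interval of length $\frac kn$. Since
$0\le g_{\vec x}\le1$, passing to length $q$ raises this maximum by an amount
between $0$ and $q-\frac kn<\frac1n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
For $x\in[0,1]$ we have
$|x-y|=\int_0^y\mathbf 1_{\{x\le u\}}\,du+\int_y^1\mathbf 1_{\{x>u\}}\,du$.
Put $x=Q_\nu(t)$ and integrate over $t\in(p-h,p+h]$. By \eqref{eq:inverse}, the set
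of these $t$ with $Q_\nu(t)\le u$ has length $h+T(F_\nu(u)-p)$, and the rest has
length $h-T(F_\nu(u)-p)$. Therefore
\[
2h-U_\nu(p,y)=\int_0^y\bigl(h+T(F_\nu(u)-p)\bigr)\,du
+\int_y^1\bigl(h-T(F_\nu(u)-p)\bigr)\,du ,
\]
which is \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the population.}
By \eqref{eq:identity}, $U_\mu$ is continuous on $P\times[0,1]$, so it has a
maximum $V$, and $V\ge U_\mu(\frac12,\frac12)\ge\frac q2>0$. By
Lemma~\ref{lem:block}, $\W$ attains the minimum value $q-V$, and for any solution
$\bar y$ there is $p\in P$ with $U_\mu(p,\bar y)=V$. Since $F_\mu$ is continuous,
$\partial_yU_\mu(p,y)=-2T(F_\mu(y)-p)$. This derivative is positive at $y=0$ and
negative at $y=1$, so it vanishes at the maximizer $\bar y$. Hence
$p=F_\mu(\bar y)$.

\smallskip
\emph{Step 2: one instance.}
Fix $\vec x$ and let $D(\vec x)=\int_0^1|F_{\vec x}(u)-F_\mu(u)|\,du$. Since $T$ is
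$1$-Lipschitz, \eqref{eq:identity} gives
\begin{equation}\label{eq:close}
|U_{\vec x}-U_\mu|\le D(\vec x)\quad\text{on }P\times[0,1].
\end{equation}
Let $z=x_j$ be the output of $\PM_p$, so that $j-1\le p(n-1)<j$. For $u<z$ we have
$F_{\vec x}(u)\le\frac{j-1}n\le p$, and for $u\ge z$ we have
$F_{\vec x}(u)\ge\frac jn\ge p-\frac1n$. So, on whichever side of $z$ the point
$\bar y$ lies, \eqref{eq:identity} gives
\begin{equation}\label{eq:median}
U_{\vec x}(p,z)-U_{\vec x}(p,\bar y)
=2\int_z^{\bar y}T\bigl(F_{\vec x}(u)-p\bigr)\,du\ge-\frac2n .
\end{equation}
Using Lemma~\ref{lem:block}, \eqref{eq:median}, and \eqref{eq:close}, we obtain
\begin{equation}\label{eq:instance}
\begin{aligned}
SW_p(\vec x)&\ge U_{\vec x}(p,z)-\tfrac1n\ge U_{\vec x}(p,\bar y)-\tfrac3n
\ge V-D(\vec x)-\tfrac3n,\\
SW_{opt}(\vec x)&\le\max_{P\times[0,1]}U_{\vec x}\le V+D(\vec x).
\end{aligned}
\end{equation}

\smallskip
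\emph{Step 3: the expectation.}
For each $u$, the variable $F_{\vec X}(u)$ has mean $F_\mu(u)$ and variance
$\frac1nF_\mu(u)(1-F_\mu(u))\le\frac1{4n}$. By the Cauchy--Schwarz inequality and
Fubini's theorem, $\EE[D(\vec X)]\le\frac1{2\sqrt n}$. Taking expectations in
\eqref{eq:instance} proves \eqref{eq:main}, and $\PM_p$ is optimal because $V>0$.
Finally, Lemma~\ref{lem:block} and \eqref{eq:close} give
$|SW(\vec x,y)-(q-\W(y))|\le D(\vec x)+\frac1n$ for every $y$, which yields the
last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:atoms}]
The function $C$ is continuous, so it has a minimizer. For each $p\in P$, we have
$F_\mu<p$ to the left of $Q_\mu(p)$ and $F_\mu\ge p$ from there on. By
\eqref{eq:identity}, $U_\mu(p,\cdot)$ is thus maximized at $Q_\mu(p)$, where its
value is
\[
q-\int_p^{p+h}Q_\mu(t)\,dt+\int_{p-h}^pQ_\mu(t)\,dt=q-C(p).
\]
If $p$ minimizes $C$ and $\bar y=Q_\mu(p)$, then $(p,\bar y)$ maximizes $U_\mu$,
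with value $V=q-C(p)\ge\frac q2$. The derivation of \eqref{eq:main} in Steps 2
and 3 uses nothing else about $\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dependent}]
By bounded convergence and Fubini's theorem, $\EE[D(\vec X)]\to0$. The inequalities
\eqref{eq:instance} hold on every instance, so both expected values of the SW tend
to $V>0$. For independent agents, $F_{\vec X}(u)$ has variance at most $\frac1{4n}$
and mean $\frac1n\sum_{i\le n}F_{\mu_i}(u)$. This mean tends to $F_\mu(u)$ at every
continuity point of $F_\mu$, so the hypothesis holds.
\end{proof}

\end{document}
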